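\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{de}{Definition}[section]
\newtheorem{conj}{Conjecture}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\Var}{Var}

\title{Strips, Cylinders and the Correlation Property of Radial Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
A probability measure on $\R^n$ has the \emph{correlation property} if any two symmetric convex bodies are non-negatively correlated under it. We prove this property for every radial density $g$ with $|n+rg'(r)/g(r)|\le c\sqrt n$, and we show that the order $\sqrt n$ is optimal. Such densities are unbounded at the origin and have polynomial tails, but they need only be locally Lipschitz. The proof rests on a two-dimensional criterion which also covers the Gaussian measure and its scale mixtures. For an arbitrary radial probability measure, we show that $n-1$ planar problems about orthogonal strips determine the best constant in the correlation inequality up to a factor $Cn^6$. Finally, we show that Memarian's strip condition, in the form in which he verifies it for the Gaussian measure, does not imply the correlation property in any dimension $n\ge4$.
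\end{abstract}

\section{Introduction}

Let $\mu$ be a \emph{radial} probability measure on $\R^n$, $n\ge2$, that is, one invariant under orthogonal maps. When $\mu$ has a density, we write it as $g(r)$, where $r$ is the distance to the origin. We are concerned with the following problem.

\medskip\noindent\emph{Question}: Under which conditions on $\mu$ do all symmetric convex bodies $K,L\subset\R^n$ satisfy
\begin{equation}\label{eq:cp}
\mu(K\cap L)\ge\mu(K)\mu(L)\,?
\end{equation}

When this holds, $\mu$ is said to have the \emph{correlation property}. By intersecting with large balls, one may allow $K$ and $L$ to be unbounded, and we shall do so.

For Gaussian measures, (\ref{eq:cp}) was proved by Pitt \cite{pitt} in the plane and by Royen \cite{roy} in general. Other proofs and stronger Gaussian inequalities can be found in \cite{mil,nt,mnt}. Much less is known for other measures. Lewis and Pritchard \cite{lp} constructed explicit examples. Eskenazis, Nayar and Tkocz \cite{ent} passed from Royen's theorem to Gaussian mixtures, including the Cauchy measure. The radial measures covered by their argument are the Gaussian scale mixtures, whose densities are real-analytic away from the origin. In the plane, Figalli, Maggi and Pratelli \cite{fmp} proved that the ratio of the two sides of (\ref{eq:cp}) is minimised by strips.

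Memarian \cite[Theorem 1]{mem} proposed a planar test in dimension $n\ge4$. Let $\bar\mu$ be the probability measure on $\R^2$ proportional to $|y|^{n-2}g(r)\,dx\,dy$. In the form in which it is verified for the Gaussian measure in \cite[Section 7]{mem}, the test reads
\begin{equation}\label{eq:M}
\bar\mu(S_1\cap S_2)\ge\bar\mu(S_1)\bar\mu(S_2)
\quad\text{for all $S_1=\{|y|<h\}$ and all symmetric strips $S_2$.}
\end{equation}
That theorem asserts that (\ref{eq:M}) implies (\ref{eq:cp}). We shall see that it does not, so other conditions are needed. Our main result provides two. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\begin{theo}\label{main}
There is an absolute constant $c>0$ such that a radial probability measure $\mu$ on $\R^n$, $n\ge2$, has the correlation property in each of the following cases.
\begin{itemize}
\item[(a)] The density $g$ of $\mu$ is positive and locally Lipschitz on $(0,\infty)$, and
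\begin{equation}\label{eq:lip}
\Big|\,n+\frac{r g'(r)}{g(r)}\Big|\le c\sqrt n\qquad\text{for almost every } r>0 .
\end{equation}
\item[(b)] $\mu$ is the marginal on $\R^n$ of a probability measure $\phi(|z|^2)\,dz$ on $\R^{6n}$ with $\phi$ log-convex.
\end{itemize}
If $c$ is replaced by a sufficiently large absolute constant, then (a) fails in every dimension $n\ge2$.
\end{theo}

Part (a) involves only one derivative of $g$ and requires no convexity. For instance, it applies to densities proportional to $r^{-n}\min(r^{a},r^{-b})$ with $0<a,b\le c\sqrt n$. It does force $g$ to be unbounded at the origin and to have polynomial tails. Part (b) is easier, and it contains the Gaussian measure and all its scale mixtures. Both parts follow from a single two-dimensional criterion, Theorem \ref{crit}.

Our second result makes no assumption on the radial measure. Put
\[
\cor(\mu)=\inf\frac{\mu(K\cap L)}{\mu(K)\mu(L)},
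\]
where $K,L$ range over symmetric convex bodies of positive measure. For $1\le k\le n-1$, write $z=(u,v)\in\R^k\times\R^{n-k}$, and let $\cor_k(\mu)$ be the same infimum over the round cylinders $K=\{|u|\le a\}$, $L=\{|v|\le b\}$. All these numbers are at most $1$. When $\mu$ has a density, $\cor_k(\mu)$ is a planar quantity: it is the infimum of the ratio for the strips $\{|x|\le a\}$ and $\{|y|\le b\}$ under the probability measure proportional to
\[
|x|^{k-1}|y|^{n-k-1}g(r)\,dx\,dy .
\]

\begin{theo}\label{poly}
For every $n\ge2$ and every radial probability measure $\mu$ on $\R^n$,
\[
\frac1{Cn^6}\,\min_{1\le k\le n-1}\cor_k(\mu)\ \le\ \cor(\mu)\ \le\ \min_{1\le k\le n-1}\cor_k(\mu).
\]
\end{theo}

Thus the planar reduction of \cite{fmp} holds in all dimensions at a polynomial cost. For comparison, $\cor(\mu)$ itself can be exponentially small: for the uniform measure on a ball, thin cylinders give $\cor(\mu)\le C\sqrt n\,2^{-n/2}$.

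Condition (\ref{eq:M}) uses only the weight with $k=1$, and this is not enough.

\begin{theo}\label{counter}
For every $n\ge4$ there is a radial probability measure $\mu$ on $\R^n$, with a smooth positive density, which satisfies (\ref{eq:M}) and has $\cor_2(\mu)<1$. In particular, $\mu$ does not have the correlation property.
\end{theo}

Section 3 outlines the proof of Theorem \ref{main}. Section 4 contains a comparison inequality on the sphere and the two-dimensional criterion. Theorems \ref{main}, \ref{poly} and \ref{counter} are proved in Sections 5, 6 and 7. Section 8 describes what remains open.

\section{Acknowledgement}

The idea of testing a radial measure on planar strips comes from \cite{fmp} and \cite{mem}. Comparisons of the type of Lemma \ref{sphere} go back to \cite{dg}. Its proof is Royen's computation \cite{roy} with one more Laplace variable, and no novelty is claimed for it. Conditioning on a random scale is the device used in \cite{ent}, and condition (\ref{eq:pqd}) is Lehmann's positive quadrant dependence \cite{leh}.

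\section{Idea of the Proof of Theorem \ref{main}}

A random dilation preserves convex sets, but it turns a Gaussian density into an analytic one. To reach rough densities we use the maps $z\mapsto z/\theta(|z|)$ with $\theta$ concave and non-increasing. Under such a map, the preimage of a symmetric convex set is still convex. A non-constant $\theta$ of this kind cannot stay positive on a half-line, so we replace the Gaussian measure by a compactly supported one, namely a marginal of the uniform measure on $\mathbb S^{6n-1}$.

This marginal does not have the correlation property. However, Royen's method allows one to decouple the \emph{directions} in which $K$ and $L$ are tested. What remains is a question about two dependent \emph{radii}.

Their logarithms fluctuate on the scale $n^{-1/2}$. By (\ref{eq:lip}), the density of $\log r$ under $\mu$ is almost constant on that scale. Hence $\mu$ is close to a mixture of dilates of one fixed measure, built from a function $\theta$ which is strictly concave on a window of that size. The strict concavity leaves room to correct the error exactly. In the resulting mixture the common scale varies much more than the difference of the two radii, so the radii are positively dependent.

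\subsection{Condensed Scheme of Proof}
\begin{itemize}
\item Lemma \ref{sphere} decouples the directions.
\item Theorem \ref{crit} reduces (\ref{eq:cp}) to a planar inequality for the radii.
\item Lemma \ref{flex} shows that the law of the radius can be perturbed freely on a window.
\item Section \ref{sec:a} represents $\mu$ exactly and checks the planar inequality.
\end{itemize}

\section{A Comparison Inequality on the Sphere}

Let $(T,T',T'')$ be uniform on the unit sphere of $\R^n\times\R^n\times\R^{4n}$. The pair $(T,T')$ has density proportional to $(1-|z|^2)_+^{2n-1}$ on $\R^{2n}$.

\begin{lem}\label{sphere}
For all symmetric convex sets $K,L\subset\R^n$,
\[
\Prob(T\in K\cap L)\ge\Prob(T\in K,\ T'\in L).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{sphere}]
Convex sets have negligible boundary, and a closed symmetric convex set is a countable intersection of symmetric slabs. We may therefore assume that $K$ is defined by $|\langle v_i,\cdot\rangle|\le1$ for $i\in I_1$, and $L$ by the same inequalities for $i\in I_2$, where $I=I_1\sqcup I_2$ is finite. For $0\le\vartheta\le1$, define vectors of $\R^{2n}$ by
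\[
w_i=(v_i,0)\quad(i\in I_1),\qquad w_i=(\vartheta v_i,\sqrt{1-\vartheta^2}\,v_i)\quad(i\in I_2).
\]
For $J\subset I$, let $d_J(\vartheta)$ be the Gram determinant of $(w_i)_{i\in J}$. The two diagonal blocks of this Gram matrix are constant, and the off-diagonal blocks are proportional to $\vartheta$. If a diagonal block is singular, then $d_J\equiv0$. Otherwise the Schur complement gives $d_J(\vartheta)=d_J(0)\prod_j(1-\vartheta^2\ell_j)$ with $\ell_j\in[0,1]$. In both cases $d_J'\le0$. By the Cauchy--Binet formula, for $\lambda,a_i>0$,
\[
p_\vartheta:=\det\Big(\lambda\,\mathrm{Id}_{2n}+\sum_{i\in I}a_iw_iw_i^{\top}\Big)
=\sum_{|J|\le2n}\lambda^{2n-|J|}d_J(\vartheta)\prod_{i\in J}a_i .
\]
For $t,s_i>0$, consider the continuous function
\[
\Psi_\vartheta(t,s)=\int_{\R^{2n}}(t-|z|^2)_+^{2n-1}\prod_{i\in I}\mathbf 1_{\{\langle w_i,z\rangle^2\le s_i\}}\,dz .
\]
Its Laplace transform at $(\lambda,a)$ is $\pi^n\Gamma(2n)\lambda^{-2n}p_\vartheta^{-1/2}\prod_ia_i^{-1}$. Hence the Laplace transform of $\Psi_1-\Psi_0$ is
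\begin{equation}\label{eq:lap}
\frac{\pi^n\Gamma(2n)}2\int_0^1\sum_{|J|\le 2n}\big(-d_J'(\vartheta)\big)\,\lambda^{-|J|}\,p_\vartheta^{-3/2}\prod_{i\notin J}a_i^{-1}\,d\vartheta .
\end{equation}
Each of $\lambda^{-1}$, $a_i^{-1}$ and $p_\vartheta^{-1/2}$ is the Laplace transform of a positive measure on the closed orthant. For the last one, take the image of $\pi^{-n}dz$ under $z\mapsto(|z|^2,(\langle w_i,z\rangle^2)_i)$. Products correspond to convolutions, so (\ref{eq:lap}) is also the transform of a positive measure. Uniqueness of Laplace transforms and continuity give $\Psi_1\ge\Psi_0$. Taking $t=s_i=1$ proves the lemma.
\end{proof}

\subsection{A Two-Dimensional Criterion}

\begin{de}[Admissible functions]
A function $\theta:[0,1)\to(0,\infty)$ is admissible if it is concave and non-increasing.
\end{de}

\begin{theo}\label{crit}
Let $\theta$ be a random admissible function independent of $(T,T')$, and put $X=T/\theta(|T|)$ and $X'=T'/\theta(|T'|)$. Suppose that
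\begin{equation}\label{eq:pqd}
\Prob(|X|\le a,\ |X'|\le b)\ge\Prob(|X|\le a)\,\Prob(|X'|\le b)\qquad\text{for all }a,b>0.
\end{equation}
Then the law $\mu$ of $X$ has the correlation property.
\end{theo}

\begin{proof}[Proof of Theorem \ref{crit}]
Let $K,L$ be symmetric convex bodies. For fixed $\theta$, the function $z\mapsto\theta(|z|)$ is concave on the open unit ball. Hence $\{z:|z|<1,\ \|z\|_K\le\theta(|z|)\}$ is symmetric and convex, and the same is true for $L$. Applying Lemma \ref{sphere} to these two sets and averaging over $\theta$, we get
\[
\mu(K\cap L)\ge\Prob(X\in K,\ X'\in L)=\Prob\big(|X|\le\rho_K(\omega),\ |X'|\le\rho_L(\omega')\big).
\]
Here $\rho_K,\rho_L$ are the radial functions, $\omega=T/|T|$ and $\omega'=T'/|T'|$. The directions $\omega$ and $\omega'$ are independent of each other and of $(|X|,|X'|)$. Applying (\ref{eq:pqd}) conditionally on them, we see that the right-hand side is at least $\mu(K)\mu(L)$.
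\end{proof}

\section{Proof of Theorem \ref{main}}

\subsection{A Flexible Admissible Function}

Use the variable $z=z(r)=\sqrt n\log(\sqrt6\,r)$ for $0<r<1$, and put $Z=z(|T|)$ and $Z'=z(|T'|)$. The density $\varphi$ of $Z$ is proportional to
\[
e^{\sqrt n z}\big(1-\tfrac16e^{2z/\sqrt n}\big)^{5n/2-1},\qquad z<\sqrt n\log\sqrt6 .
\]
Note that $\sqrt n\log\sqrt6>1$. Let $\Phi$ be the distribution function of $Z$. Uniformly in $n\ge2$,
\begin{equation}\label{eq:unif}
c\le\varphi\le C\ \text{ and }\ |\varphi'|+|\varphi''|\le C\ \text{ on }[-1,1],\qquad \E e^{|Z|}\le C .
\end{equation}
For each fixed $n$ this is clear, since $\sqrt n>1$. For large $n$, observe that
\[
(\log\varphi)'(z)=\sqrt n-\frac{5n-2}{\sqrt n\,(6e^{-2z/\sqrt n}-1)}
\]
is decreasing and converges to $-12z/5$ in $C^1[-1,1]$. It is therefore eventually at least $2$ for $z\le-1$ and at most $-2$ for $z\ge1$, and (\ref{eq:unif}) follows.

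To an increasing $C^1$ function $\tau(z)$ we associate $\theta(r)=re^{-\tau(z(r))/\sqrt n}$. Then
\[
\sqrt n\log\frac{|T|}{\theta(|T|)}=\tau(Z),\qquad
-\theta'(r)=A_\tau(z):=(\tau'(z)-1)\,e^{-\tau(z)/\sqrt n}.
\]
Thus $\theta$, extended continuously to $0$, is admissible when $A_\tau$ is non-negative and non-decreasing. In that case we also call $\tau$ admissible. Adding a constant to $\tau$ preserves this property.

Define
\[
\theta_*(r)=1-\int_0^r\frac{dt}{2(1+e^{-z(t)})}\in[\tfrac12,1],\qquad
\tau_*(z(r))=\sqrt n\log\frac r{\theta_*(r)}+\text{const},
\]
where the constant is chosen so that $U=\tau_*(Z)$ has mean zero. We have
\[
\tau_*'=1+\frac{r}{2\theta_*(r)(1+e^{-z})}\in[1,2],\qquad |\tau_*''|\le C,\qquad (\log A_{\tau_*})'=\frac1{1+e^{z}} .
\]
So $\tau_*$ is admissible, and
\begin{equation}\label{eq:strict}
\tau_*'\ge1+c\quad\text{and}\quad(\log A_{\tau_*})'\ge\tfrac14\qquad\text{on }[-1,1].
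\end{equation}
Moreover $|\tau_*(z)|\le2|z|+2\E|Z|$. Hence $\E e^{|U|/2}\le C$, and the interval $I=\tau_*([-1,1])$ lies in $[-C,C]$. Its length is between $2$ and $4$. Let $H$ be the distribution function of $U$.

\begin{lem}\label{flex}
There is an absolute constant $\eta>0$ with the following property. Let $f\in C^1(\R)$ vanish outside $I$ and have a Lipschitz derivative, with $|f|,|f'|,|f''|\le\eta$ almost everywhere. Then $H+f$ is the distribution function of $\tau(Z)$ for an admissible $\tau$ with $|\tau-\tau_*|\le4$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{flex}]
Let $\zeta_*=\tau_*^{-1}$, so that $H=\Phi\circ\zeta_*$. On $I$ we have $c\le H'\le C$ and $|H''|\le C$. For small $\eta$, the function $H+f$ therefore maps $I$ increasingly onto $\Phi([-1,1])$. Put $\zeta=\Phi^{-1}\circ(H+f)$ and $\tau=\zeta^{-1}$. Then $\tau$ is $C^1$, equals $\tau_*$ outside $[-1,1]$, and maps $[-1,1]$ onto $I$. So $|\tau-\tau_*|\le4$, and $\tau(Z)$ has distribution function $H+f$.

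By (\ref{eq:unif}), the first three derivatives of $\Phi^{-1}$ are bounded by $C$ on $\Phi([-1,1])$. The chain rule gives $|\zeta'-\zeta_*'|+|\zeta''-\zeta_*''|\le C\eta$ almost everywhere on $I$. In the variable $u=\tau(z)$,
\[
A_\tau=\Big(\frac1{\zeta'(u)}-1\Big)e^{-u/\sqrt n},\qquad
\frac{d}{du}\log A_\tau=-\frac{\zeta''}{\zeta'(1-\zeta')}-\frac1{\sqrt n}.
\]
By (\ref{eq:strict}), on $I$ we have $\frac12\le\zeta_*'\le1-c$, and the last expression is at least $\frac18$ for $\zeta_*$. Also $|\zeta_*''|\le C$. Hence, for a small absolute $\eta$, the function $A_\tau$ is positive and increasing on $[-1,1]$. It is continuous and equals $A_{\tau_*}$ elsewhere, so $\tau$ is admissible.
\end{proof}

\subsection{Proof of Part (a)}\label{sec:a}

Write $\varepsilon\le\frac18$ for the constant in (\ref{eq:lip}), to be chosen small. Let $q$ and $F$ be the density and the distribution function of $\sqrt n\log r$ under $\mu$. Since $q(y)$ is proportional to $r^ng(r)$ at $r=e^{y/\sqrt n}$, the hypothesis says that $\log q$ is $\varepsilon$-Lipschitz.

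\medskip\noindent\emph{Step 1: an exact representation of $\mu$.}
Put $\Delta(y)=F(y)-\E F(y-U)$. Since $\E U=0$,
\[
\Delta(y)=\E\int_0^U\big(q(y-u)-q(y)\big)\,du,\qquad \Delta'(y)=\E\big(q(y)-q(y-U)\big).
\]
We have $|q(y-u)-q(y)|\le\varepsilon|u|e^{\varepsilon|u|}q(y)$ and, almost everywhere, $|q'(y-u)|\le\varepsilon e^{\varepsilon|u|}q(y)$. Together with $\E e^{|U|/2}\le C$, this shows that $\Delta'$ is locally Lipschitz and
\[
|\Delta|+|\Delta'|+|\Delta''|\le C\varepsilon q\qquad\text{almost everywhere.}
\]
Fix a smooth function $\chi$ supported in $I$, with $\int\chi=1$ and $\|\chi\|_{C^2}\le C$. For $w\in\R$, set
\[
f_w(u)=\chi(u)\,\frac{\Delta(w+u)}{q(w)} .
\]
Since $q(w+u)\le Cq(w)$ for $u\in I$, we get $|f_w|+|f_w'|+|f_w''|\le C\varepsilon$. For small $\varepsilon$, Lemma \ref{flex} provides an admissible $\tau_w$ such that $\tau_w(Z)$ has distribution function $H+f_w$. By construction it depends continuously on $w$.

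Let $W$ have density $q$ and be independent of $(T,T')$. Put
\[
Y=W+\tau_W(Z),\qquad Y'=W+\tau_W(Z').
\]
Then
\[
\Prob(Y\le y)=\int H(y-w)q(w)\,dw+\Delta(y)\int\chi(y-w)\,dw=\E F(y-U)+\Delta(y)=F(y).
\]
Let $\theta$ be the random admissible function associated with $W+\tau_W$, and let $X,X'$ be as in Theorem \ref{crit}. Then $\sqrt n\log|X|=Y$ and $\sqrt n\log|X'|=Y'$. Since $X$ is radial, it has law $\mu$.

\medskip\noindent\emph{Step 2: the planar inequality.}
The pair $(Y,Y')$ is exchangeable. So (\ref{eq:pqd}) follows once we show
\begin{equation}\label{eq:goal}
\Prob(Y\le a,\ Y'>a+d)\le F(a)\big(1-F(a+d)\big)\qquad(a\in\R,\ d\ge0).
\end{equation}
The variable $V=4+\max(|\tau_*(Z)|,|\tau_*(Z')|)$ is independent of $W$ and satisfies $\E e^{V/2}\le C$. Both $Y$ and $Y'$ are within $V$ of $W$. The event in (\ref{eq:goal}) thus forces $|W-a|\le V$ and $d<2V$. Its probability is at most
\[
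q(a)\,\E\big[2Ve^{\varepsilon V}\mathbf 1_{\{2V>d\}}\big]\le q(a)e^{-\varepsilon d}\,\E\big[2Ve^{3\varepsilon V}\big]\le Cq(a)e^{-\varepsilon d}.
\]
On the other hand, $q(a\pm u)\ge q(a)e^{-\varepsilon u}$ for $u\ge0$. So $F(a)$ and $1-F(a)$ are both at least $q(a)/\varepsilon$, and one of them is at least $\frac12$. Also $1-F(a+d)\ge e^{-\varepsilon d}(1-F(a))$. The right-hand side of (\ref{eq:goal}) is therefore at least $q(a)e^{-\varepsilon d}/(2\varepsilon)$. This proves (\ref{eq:goal}) for a small absolute $\varepsilon$, and Theorem \ref{crit} gives part (a).\hfill$\Box$

\subsection{Proof of Part (b)}

Let $R$ be distributed as the norm under $\phi(|z|^2)\,dz$, independently of $(T,T')$, and take $\theta\equiv1/R$. Then $X$ has law $\mu$. The pair $(|X|^2,|X'|^2)$ has density proportional to $(st)^{n/2-1}\psi(s+t)$, where $\psi(s)=\int_{\R^{4n}}\phi(s+|w|^2)\,dw$. By H\"older's inequality $\psi$ is log-convex, so
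\[
\psi(s+t)\,\psi(s'+t')\ge\psi(s+t')\,\psi(s'+t)\qquad(s<s',\ t<t').
\]
Multiplying by $(ss'tt')^{n/2-1}$ and integrating over $s\le a^2<s'$ and $t\le b^2<t'$ gives (\ref{eq:pqd}).\hfill$\Box$

\medskip\noindent\emph{Remark}: A Gaussian scale mixture on $\R^n$ is the marginal of the corresponding mixture on $\R^{6n}$. There $\phi$ is a mixture of exponentials and hence log-convex, so part (b) applies.

\subsection{Optimality of the Order $\sqrt n$}

Let $g(r)$ be proportional to $r^{-n}\min(r,1/r)^{A\sqrt n}$, so that the left-hand side of (\ref{eq:lip}) equals $A\sqrt n$. Take $k=\lfloor n/2\rfloor$ and write $z=(u,v)\in\R^k\times\R^{n-k}$. The variable $\beta=|u|^2/|z|^2$ has the Beta$(\frac k2,\frac{n-k}2)$ law. Let $m$ be its median.

The law of $\sqrt n(\beta-m)$ has no atoms and tends to a non-degenerate Gaussian law as $n\to\infty$. Hence there is an absolute $\delta>0$ with $\mu(|\beta-m|\le\delta/\sqrt n)\le\frac1{20}$ for all $n\ge2$. Next, $\sqrt n\log|z|$ has density $\frac A2e^{-A|y|}$. For a large absolute $A$ this gives $\mu\big(\big||z|^{-2}-1\big|>\delta/\sqrt n\big)\le\frac1{20}$.

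Let $K=\{|u|^2\le m\}$ and $L=\{|v|^2\le1-m\}$. Outside the two exceptional events, $z\in K$ exactly when $\beta<m$, and $z\in L$ exactly when $\beta>m$. Therefore
\[
\mu(K\cap L)\le0.1<0.4^2\le\mu(K)\mu(L).
\]
This completes the proof of Theorem \ref{main}.\hfill$\Box$

\section{Proof of Theorem \ref{poly}}

Let $B_r$ be the closed centred ball of radius $r$, and let $\sigma_r$ be the uniform probability measure on its boundary, with $\sigma_0=\delta_0$. Write $|A|$ for the volume of $A$. By Stirling's formula, the volume $\kappa_j$ of the unit ball of $\R^j$ is comparable to $j^{-1/2}(2\pi e/j)^{j/2}$.

We use two known results. The first is Royen's theorem \cite{roy}: (\ref{eq:cp}) holds for every centred Gaussian measure. The second is the Brascamp--Lieb inequality \cite{bl}: if a probability measure $\nu$ has density proportional to $e^{-\lambda|z|^2}$ on a convex body, then $\Var_\nu f\le\frac1{2\lambda}\int|\nabla f|^2d\nu$ for smooth $f$.

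In the next two lemmas, $0<t\le s$ and $S=s^2+t^2$.

\begin{lem}\label{balls}
If $K,L$ are symmetric convex bodies and $K\not\supset B_t$, then
\[
|K\cap B_s|\,|L\cap B_t|\le Cn\,\frac ts\,\kappa_n\int_{K\cap L\cap B_t}(S-|z|^2)^{n/2}\,dz .
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{balls}]
After a rotation, $K\subset\{|z_1|\le t\}$. Apply Royen's theorem to $K\cap B_s$ and $L\cap B_t$ with the weight $e^{-\lambda|z|^2-z_1^2/t^2}$, whose total mass is at most $t\sqrt\lambda\,(\pi/\lambda)^{n/2}$. With $M=K\cap L\cap B_t$, $m=n/2$ and $\xi(z)=\lambda(S-|z|^2)$, we obtain
\begin{equation}\label{eq:gci}
|K\cap B_s|\,|L\cap B_t|\le e^2\,t\sqrt\lambda\,(\pi/\lambda)^{m}\int_Me^{\xi}\,dz .
\end{equation}
Let $\nu$ be the probability measure on $M$ with density proportional to $e^\xi$. On $M$ we have $\lambda s^2\le\xi\le2\lambda s^2$. By continuity, we can choose $\lambda\in[n/(4s^2),n/(2s^2)]$ so that $\E_\nu\xi=m$. Then $\xi\ge n/4$ on $M$, and the Brascamp--Lieb inequality gives $\Var_\nu\xi\le2\lambda t^2\le n$. Since $\log x\ge1-1/x$,
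\[
\E_\nu\Big[\xi-m-m\log\frac\xi m\Big]\le\E_\nu\frac{(\xi-m)^2}\xi\le4 .
\]
Jensen's inequality now yields $\E_\nu[e^{-\xi}(e\xi/m)^m]\ge e^{-4}$, that is,
\[
\int_Me^\xi\,dz\le e^4\,(e\lambda/m)^m\int_M(S-|z|^2)^m\,dz .
\]
Insert this in (\ref{eq:gci}), and use $t\sqrt\lambda\le\sqrt n\,t/s$ and $(\pi e/m)^m\le C\sqrt n\,\kappa_n$.
\end{proof}

For $1\le k\le n-1$ and $r>0$, define cylinders in $\R^k\times\R^{n-k}$ by
\[
K_k^r=\{|u|^2\le kr^2/n\},\qquad L_k^r=\{|v|^2\le(n-k)r^2/n\}.
\]
They increase with $r$, and $K_k^r\cap L_k^r\subset B_r$.

\begin{lem}\label{cyl}
For every $0<r\le t$ there is $k\in\{1,\dots,n-1\}$ such that
\[
\frac ts\,\kappa_n\int_{B_r}(S-|z|^2)^{n/2}\,dz\le Cn^2\,|K_k^r\cap B_s|\,|L_k^r\cap B_t| .
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{cyl}]
Put $D=S-r^2$, so that $S/2\le D\le2s^2$. The function $\rho^2(S-\rho^2)$ increases on $[0,r]$, so polar coordinates give
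\begin{equation}\label{eq:upper}
\int_{B_r}(S-|z|^2)^{n/2}\,dz\le\sqrt2\,n\,\kappa_n\,r^nD^{n/2}.
\end{equation}
For a given $k$, write $l=n-k$, $\alpha=k/n$ and $\beta=l/n$. Put $\alpha'=(t^2-\beta r^2)/D$ and $\beta'=(s^2-\alpha r^2)/D$, so that $\alpha'+\beta'=1$. Then
\[
K_k^r\cap B_s\supset\{|u|^2\le\alpha r^2,\ |v|^2\le\beta'D\},\qquad
L_k^r\cap B_t\supset\{|u|^2\le\alpha'D,\ |v|^2\le\beta r^2\}.
\]
With $\Pi=(\alpha'/\alpha)^{k/2}(\beta'/\beta)^{l/2}$, these inclusions and Stirling's formula give
\begin{equation}\label{eq:lower}
|K_k^r\cap B_s|\,|L_k^r\cap B_t|\ge\big(\kappa_k\kappa_l\,\alpha^{k/2}\beta^{l/2}\big)^2r^nD^{n/2}\,\Pi\ge\frac cn\,\kappa_n^2\,r^nD^{n/2}\,\Pi .
\end{equation}
Choose $\alpha^*\in[0,\frac12]$ with $t^2-r^2=\alpha^*(S-2r^2)$, and take $k=\max(1,\lfloor n\alpha^*\rfloor)$. Since $\alpha'D=\alpha^*(S-2r^2)+\alpha r^2$, the number $\alpha'$ lies between $\alpha$ and $\alpha^*$.
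\begin{itemize}
\item If $n\alpha^*\ge1$, then $\alpha\le\alpha'\le\min(\frac12,\alpha+\frac1n)$. So $\beta/\beta'\le1+\frac2n$ and $\Pi\ge1/e$.
\item If $n\alpha^*<1$, then $k=1$, $\beta'\ge\beta$ and $\alpha'D\ge\alpha t^2$. So $\Pi\ge t/\sqrt D\ge t/(\sqrt2\,s)$.
\end{itemize}
In both cases $\Pi\ge t/(es)$, and the lemma follows from (\ref{eq:upper}) and (\ref{eq:lower}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{poly}]
The upper bound is immediate. For the lower bound, let $K,L$ be bounded symmetric convex bodies, and let $\varrho$ be the radial function of $K\cap L$ in a uniformly random direction. The integral of a radial function over $K\cap L\cap B_t$ is the expectation of its integral over $B_{\min(\varrho,t)}$. So if $0<t\le s$ and $K\not\supset B_t$, the two lemmas give
\[
|K\cap B_s|\,|L\cap B_t|\le Cn^3\,\E\sum_{k=1}^{n-1}|K_k^\varrho\cap B_s|\,|L_k^\varrho\cap B_t| .
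\]

We now pass from balls to spheres. Since $K$ is star-shaped, $\sigma_s(K)\le|K\cap B_s|/|B_s|$, and likewise for $L$. Each of our cylinders $A$ is a union of parallel lines, so $|A\cap B_s|/s$ is non-decreasing in $s$ by Fubini's theorem. Differentiating gives $|A\cap B_s|/|B_s|\le n\,\sigma_s(A)$. Hence
\begin{equation}\label{eq:spheres}
\sigma_s(K)\sigma_t(L)\le\sigma_{\min(s,t)}(K\cap L)+Cn^5\,\E\sum_{k=1}^{n-1}\sigma_s(K_k^\varrho)\,\sigma_t(L_k^\varrho).
\end{equation}
This also holds when $0\le t\le s$ and $K\supset B_t$, because then $\sigma_t(L)=\sigma_t(K\cap L)$. It holds for $s\le t$ by exchanging $K$ and $L$, because $L_k^r$ is congruent to $K_{n-k}^r$.

Integrate (\ref{eq:spheres}) in both $s$ and $t$ against the law of the norm under $\mu$. We get
\[
\mu(K)\mu(L)\le2\mu(K\cap L)+Cn^5\,\E\sum_{k=1}^{n-1}\mu(K_k^\varrho)\,\mu(L_k^\varrho).
\]
Finally, $\cor_k(\mu)\,\mu(K_k^\varrho)\mu(L_k^\varrho)\le\mu(B_\varrho)$ and $\E\mu(B_\varrho)=\mu(K\cap L)$. Multiplying the last display by $\min_k\cor_k(\mu)\le1$ finishes the proof.
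\end{proof}

\section{Proof of Theorem \ref{counter}}

Fix $n\ge4$. In this section, constants may depend on $n$. The example consists of a thin shell together with a very narrow and a very wide Gaussian.

For a radial measure $\nu$, let $\bar\nu$ be the planar measure with the same radial part and with angular law proportional to $|\sin\alpha|^{n-2}d\alpha$. This agrees with the notation of (\ref{eq:M}). A \emph{test pair} is a pair $S_1=\{|y|<h_1\}$, $S_2=\{|\langle\cdot,e\rangle|<h_2\}$, where $e=(e_1,e_2)$ is a unit vector.

Let $f_k$ and $m_k$ be the density and the median of the Beta$(\frac k2,\frac{n-k}2)$ law. This is the law of $|u|^2$ on the unit sphere of $\R^k\times\R^{n-k}$. Under the angular law above, $\cos^2\alpha$ has density $f_1$.

\begin{lem}\label{beta}
We have $f_1(m_1)>n/4\ge f_2(m_2)$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{beta}]
With $j=(n-2)/2\ge1$, we have $f_2(b)=j(1-b)^{j-1}$. Thus $f_2(m_2)=j2^{1/j}/2\le(j+1)/2=n/4$. Next, by the Cauchy--Schwarz inequality,
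\[
-\frac{f_1'(b)}{f_1(b)}=\frac1{2b}+\frac{n-3}{2(1-b)}\ge\frac{(1+\sqrt{n-3})^2}2\ge\frac n2,
\]
with equality at one point at most. Since $f_1(1)=0$, integration gives $f_1(m_1)>\frac n2\int_{m_1}^1f_1=n/4$.
\end{proof}

\subsection{The Thin Shell}

Let $\xi$ be a random variable with a smooth even density supported in $[-1,1]$. By Lemma \ref{beta}, we can fix $\kappa$ with
\[
f_2(m_2)\,\E|\xi|<\kappa<f_1(m_1)\,\E|\xi| .
\]
For small $\varepsilon>0$, let $\nu$ be the radial probability measure under which $|z|^2$ has the law of $1+\varepsilon\xi$, and put $p=\frac12-\kappa\varepsilon$.

Given two sets, let $a$ and $b$ be their measures, taken under $\nu$ in $\R^n$ and under $\bar\nu$ in the plane. Let $i$ be the measure of their intersection and $o$ that of the complement of their union. Put $D=i+o$ and
\[
Q=(1+2p)(p+i)-(p+a)(p+b).
\]
This is the unnormalised covariance of the two sets after a mass $p$ is added inside both and a mass $p$ outside both. Using $a+b=1+i-o$, one finds
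\begin{equation}\label{eq:Q}
Q=-\kappa\varepsilon+\kappa^2\varepsilon^2+D\Big(1-\kappa\varepsilon-\frac D4\Big)+i\cdot o+\frac{(a-b)^2}4 .
\end{equation}

\begin{lem}\label{shell}
For small $\varepsilon$, we have $Q<0$ for the cylinders $K=\{|u|^2\le m_2\}$ and $L=\{|v|^2\le1-m_2\}$ in $\R^2\times\R^{n-2}$, and $Q>0$ for every test pair.
\end{lem}

\begin{proof}[Proof of Lemma \ref{shell}]
On the sphere $|z|^2=s$, with $\beta=|u|^2/s$, the cylinders are $\{\beta\le m_2/s\}$ and $\{\beta\ge1-(1-m_2)/s\}$. Their indicators agree exactly when $\beta$ lies between the two thresholds, which differ by $|1-1/s|$. Hence $D/\varepsilon\to f_2(m_2)\E|\xi|$ and $a-b=O(\varepsilon)$. By (\ref{eq:Q}), $Q<0$ for small $\varepsilon$.

Suppose that there are test pairs with $Q\le0$ along a sequence $\varepsilon\to0$. By (\ref{eq:Q}), $\limsup D/\varepsilon\le\kappa$ and $a-b\to0$, so $a,b\to\frac12$. Along a subsequence, $(h_1,h_2,e)$ converges, and the limiting half-widths lie in $(0,1)$. Up to finitely many points, the limiting strips split the unit circle into two complementary sets of angular measure $\frac12$. They are therefore $\{y^2<1-m_1\}$ and $\{x^2<m_1\}$.

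Let $1+\psi(s)$ be the sum of the angular measures of $S_1$ and $S_2$ on the circle of radius $\sqrt s$. Near the limit, $\psi$ is a $C^1$ function of $(s,h_1,h_2,e)$. For the limiting strips,
\[
\psi(s)=\int_{1-(1-m_1)/s}^{m_1/s}f_1,\qquad\text{so}\qquad\psi'(1)=-f_1(m_1).
\]
On each circle, the indicators of $S_1$ and $S_2$ agree on a set of angular measure at least $|\psi(s)|$. Since $\xi$ is symmetric,
\[
\frac D\varepsilon\ge\frac{\E|\psi(1+\varepsilon\xi)|}\varepsilon\ge\frac{\E|\psi(1+\varepsilon\xi)-\psi(1-\varepsilon\xi)|}{2\varepsilon}\longrightarrow f_1(m_1)\,\E|\xi|>\kappa .
\]
This is a contradiction.
\end{proof}

\subsection{Adding Two Gaussians}

Fix $\varepsilon<1$ as in Lemma \ref{shell}, with $p>0$. Let $\gamma_\delta$ be the centred Gaussian measure with covariance $\delta^2\,\mathrm{Id}$. For $0<\delta<1$, put
\[
\mu_\delta=p\,\gamma_\delta+\nu+p\,\gamma_{1/\delta}.
\]
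This measure has a smooth positive density and total mass $N=1+2p$. We show that $\mu_\delta/N$ is the required example when $\delta$ is small.

For two sets $A,B$, denote their measures under $\gamma_\delta,\nu,\gamma_{1/\delta}$ by $a_0,a,a_\infty$ and $b_0,b,b_\infty$. Denote the corresponding covariances of their indicators by $k_0,k,k_\infty$. Then
\begin{equation}\label{eq:cov}
\begin{split}
N\mu_\delta(A\cap B)-\mu_\delta(A)\mu_\delta(B)={}&N(pk_0+k+pk_\infty)+p(a_0-a)(b_0-b)\\
&+p(a-a_\infty)(b-b_\infty)+p^2(a_0-a_\infty)(b_0-b_\infty),
\end{split}
\end{equation}
and the same identity holds for the planar measures. For the cylinders of Lemma \ref{shell}, the left-hand side tends to $Q<0$ as $\delta\to0$. So $\cor_2(\mu_\delta/N)<1$ for small $\delta$.

It remains to prove (\ref{eq:M}). For a test pair we have $k_0,k_\infty\ge0$, as observed in \cite[Section 7]{mem}. Indeed, under $\bar\gamma_\delta$ the coordinates are independent and $x$ is a centred Gaussian. So both $\mathbf 1_{S_1}$ and the conditional probability of $S_2$ given $y$ are non-increasing functions of $|y|$, and Chebyshev's inequality applies.

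Suppose that (\ref{eq:cov}) is negative for some test pairs along a sequence $\delta\to0$. Passing to a subsequence, we may assume that the normals converge and that the half-widths converge in $[0,\infty]$.

\medskip\noindent\emph{Claim}: Each of the two strips, with half-width $h$, is of one of the following types.
\begin{itemize}
\item[(i)] $h\to0$. Then $a/a_0\to0$ and $a_\infty/a_0\to0$.
\item[(ii)] $h\to\infty$. Then $a=1$ eventually, and $(1-a_0)/(1-a_\infty)\to0$.
\item[(iii)] $h$ has a limit in $(0,\infty)$. Then $a_0\to1$ and $a_\infty\to0$.
\end{itemize}

\noindent\emph{Proof of the claim}: Let $e$ be the normal of the strip, and let $G(h)=\bar\gamma_1(|\langle\cdot,e\rangle|<h)$. Then $a_0=G(h/\delta)$ and $a_\infty=G(\delta h)$. The density of $\langle\cdot,e\rangle$ under $\bar\gamma_1$ is a constant times $e^{-s^2/2}\int|se_2+te_1|^{n-2}e^{-t^2/2}dt$. By the equivalence of norms on $\R^2$, it is comparable to $(|se_2|+|e_1|)^{n-2}e^{-s^2/2}$, uniformly in $e$. Consequently
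\[
\frac{G(h)}{G(h')}\le C\,\frac h{h'}\quad(0<h\le h'\le1),\qquad ce^{-Ch^2}\le1-G(h)\le Ce^{-h^2/4}\quad(h>0).
\]
Since $\nu$ is bounded by a multiple of $\gamma_1$, both $a$ and $a_\infty$ are $O(G(h))$. The first estimate, with $h'=\min(1,h/\delta)$, gives (i). The second gives (ii), and (iii) is clear.\hfill$\Box$

\medskip
Put $\Delta=a_0-a_\infty>0$ and $t=(a-a_\infty)/\Delta$, and define $\Delta',t'$ in the same way for the second strip. By the claim, $t$ and $t'$ have limits in $[0,1]$. After division by $\Delta\Delta'$, the quantity (\ref{eq:cov}) is at least
\[
\frac{Nk}{\Delta\Delta'}+p(1-t)(1-t')+p\,tt'+p^2 .
\]
If one strip is of type (ii), then $k=0$ eventually. If one is of type (i) and neither is of type (ii), then $k\ge-ab$ and $ab/(\Delta\Delta')\to0$. In both cases the lower limit of the last display is at least $p^2>0$. If both strips are of type (iii), the left-hand side of (\ref{eq:cov}) tends to the value of $Q$ at the limiting test pair, which is positive by Lemma \ref{shell}. Every case gives a contradiction, and Theorem \ref{counter} is proved.\hfill$\Box$

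\medskip\noindent\emph{Remark}: In the statement of \cite[Theorem 1]{mem}, the axis of a strip is defined by its normal vector. Taken literally, this would replace $S_1$ in (\ref{eq:M}) by $\{|x|<h\}$. No bounded density $g$, including the Gaussian one, satisfies that version. Indeed, $\bar\mu(|x|<h)$ is of order $h$ as $h\to0$, whereas its conditional probability given a sufficiently thin strip around the diagonal is $O(h^{n-1})$.

\section{Epilogue}

\subsection{The ``If and Only If'' Problem}

The conditions $\cor_k(\mu)=1$, for $1\le k\le n-1$, are necessary for the correlation property. By Theorem \ref{counter}, the first of them does not imply the others when $n\ge4$. In particular, the equivalence conjectured in \cite[Section 8]{mem} is false. By Theorem \ref{poly}, all of them together imply (\ref{eq:cp}) up to the factor $Cn^6$. We have not been able to remove this factor.

\begin{conj}
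A radial probability measure on $\R^n$ has the correlation property if and only if $\cor_k(\mu)=1$ for all $1\le k\le n-1$.
\end{conj}

\subsection{Log-Convex Profiles}

If $g(r)=\phi(r^2)$ with $\phi$ log-convex, the argument of Section 5.3 shows that $\cor_k(\mu)=1$ for every $k$. The conjecture would therefore allow $6n$ to be replaced by $n$ in Theorem \ref{main}(b). This is not proved here.

\end{document}
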